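# The Constraint Factor Guarantees Exactly One Entity Type: Gradient Flow for Linear CMPU Taggers on Separable Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint multi-class positive and unlabeled learning (CMPU) was proposed by Zhang, Cen and Zhang for distantly supervised named entity recognition. It floors the estimated negative risk at $\lambda$ times the positive risk. Its known error bound concerns the global minimizer and only worsens as $\lambda$ grows. We determine how far such a guarantee extends to the model that training produces. We study full-batch gradient flow for a linear softmax tagger with the mean absolute error loss. The classes are separable with margin $\gamma$, and each satisfies a Poincaré inequality. In the population limit, each entity type is either learned completely or lost completely. Every $\lambda>0$ ensures that at least one type is learned, whereas $\lambda=0$ can lose all of them. One is the best possible number: whenever some type is strictly the most frequent, we construct data on which training from a small initialization loses all other types, under every schedule of $\lambda$. Even one type is expensive. For a single type with small prior $\pi$, small margin $\gamma\ge\lambda\pi$ and $0<\lambda\le1$, the worst-case time and labeled sample size for training from zero are $(\lambda\pi)^{-\Theta(1/\gamma)}$. The global minimizer over a suitable ball needs only polynomially many samples.

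**Keywords:** Named Entity Recognition, Positive and Unlabeled Learning, Training Dynamics, Lower Bounds

## 1 Introduction

In distantly supervised named entity recognition (DS-NER), a dictionary labels some entity tokens and leaves the others mixed with ordinary words. Positive and unlabeled (PU) learning suits such data because it estimates the risk on ordinary words without observing their labels. This estimate is a difference of sample means, and it is usually clipped at zero [6].

Zhang, Cen and Zhang [1] raise the clipping level to $\lambda$ times the total risk on entity tokens. They argue that the resulting method, CMPU, keeps the two risks in balance during training. In their experiments, small positive values of $\lambda$ clearly improve on $\lambda=0$.

However, their theory does not capture this effect. First, it assumes that the floor is inactive at the population level for every hypothesis, and its bounds increase with $\lambda$. Second, it treats the global minimizer of a non-convex objective, while the argument for the method concerns the training path. It is therefore open what the constraint factor guarantees for a trained model.

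We answer this question for a linear softmax tagger trained by gradient flow. The classes are linearly separable, and each is a single cluster in the sense of a Poincaré inequality. In this setting our contributions are as follows.

- **What the constraint factor guarantees.** With $\lambda>0$, population training learns at least one entity type completely, from any initialization. We also give a finite-sample error bound for training from zero when entities are rare (Theorems 3.1 and 3.2).
- **It guarantees no more.** For all priors with a unique most frequent type, we construct data on which only that type is learned from a small initialization. This holds for every $\lambda$, even one changed adaptively. With $\lambda=0$, all types can be lost (Theorem 4.1).
- **The guarantee has an exponential cost.** For a single rare type, the worst-case time and labeled sample size are exponential in the inverse margin. One unusual labeled token can make CMPU lose all the others permanently (Theorem 4.2).
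- **Pooling the types causes their loss.** In the population limit, $m$ separately weighted groups of types can leave only $m$ survivors. One penalty per class learns all types in polynomial time (Theorem 4.3).

## 2 Related Work

### 2.1 PU Learning for Distantly Supervised NER

Peng et al. [2] apply binary PU learning to DS-NER, with the mean absolute error (MAE) and a weight on the positive class. Zhou et al. [3] use a multi-class estimator. These methods build on unbiased PU risks [4, 5] and the non-negative correction of Kiryo et al. [6], which Lu et al. [7] generalize. The error bounds in [1, 6, 7] concern global minimizers. Coudray et al. [8] and Mansouri and Ben-David [9] prove information-theoretic lower bounds. Our hard instances are statistically easy, so their difficulty comes from training.

### 2.2 Training with Bounded Losses

Zhang and Sabuncu [10] observe that MAE is hard to optimize. Francazi et al. [11] analyze the slow learning of minority classes and per-class normalization as a remedy.

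Softmax MAE is also the objective of policy gradient with a binary reward. In that literature, Li et al. [12] prove exponential time bounds for Markov decision processes. Mei et al. [13] show that linear softmax bandits can fail when one feature dominates another, meaning $\langle x_i,x_j\rangle\ge\|x_i\|^2$. Our construction in Section 4.1 borrows this idea. Mousavi-Hosseini and Erdogdu [14] give guarantees under a margin condition for inputs that the sampling policy already covers, and [15] studies permanent loss in learning from binary rewards.

Thus it is known that this loss can trap gradient methods. To our knowledge, earlier work does not determine how many classes an adaptive PU correction protects, or at what sample cost. Our upper bounds use a comparator argument familiar from separable logistic regression [16, 17], combined with the Poincaré inequality.

## 3 Methodology

### 3.1 Learning Setup

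Tokens are vectors $x\in\mathbb R^d$ with $\|x\|\le1$. Label $0$ marks ordinary words and labels $1,\dots,C$ are entity types. Put $q=C+1$. Class $i$ has law $P_i$ and known prior $\pi_i>0$. Let $\pi$, $\pi_{\min}$ and $\pi_{\max}$ be the sum, minimum and maximum of $\pi_1,\dots,\pi_C$.

As in the theory of [1], we observe independent samples of size $n_{P_i}$ from each $P_i$, $i\ge1$, and of size $n_U$ from the marginal law. Their empirical means are $\hat{\mathbb E}_i$ and $\hat{\mathbb E}_U$.

The tagger is $f(x)=\sigma(\theta x)$, where $\sigma$ is the softmax map and $\theta\in\mathbb R^{q\times d}$ carries the Frobenius norm. The MAE loss equals $\frac2q(1-f_y(x))$. We drop the factor $2/q$, which only rescales risk and time. Define
$$r_i=\mathbb E_{P_i}f_i(x),\qquad R_P=\sum_{i\ge1}\pi_i(1-r_i),\qquad R_N=\pi_0(1-r_0),\qquad R=R_P+R_N.$$
Type $i$ is *learned* if $r_i\to1$ and *lost* if $r_i\to0$. By Markov's inequality, the token-level recall of the arg-max tagger then has the same limit.

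We make two assumptions, with $0<\gamma\le1\le\kappa$.

**(A1) Margin.** Some $\theta^*$ with $\|\theta^*\|=1$ satisfies $(\theta^*x)_i-(\theta^*x)_j\ge\gamma$ for all $i\ne j$ and $P_i$-almost every $x$.

**(A2) Clusters.** For each $i$ and every smooth $g$, we have $\operatorname{Var}_{P_i}g\le\kappa\,\mathbb E_{P_i}\|\nabla g\|^2$.

**Remark:** Assumption (A2) holds with $\kappa=1$ for point masses and for log-concave densities on the unit ball [18]. It excludes, for example, a type PER made of two isolated groups of names.

### 3.2 CMPU Training

The empirical risks and the CMPU objective are
$$\hat R_P=\sum_{i\ge1}\pi_i\hat{\mathbb E}_i(1-f_i),\qquad \hat R_N=\hat{\mathbb E}_U(1-f_0)-\sum_{i\ge1}\pi_i\hat{\mathbb E}_i(1-f_0),$$
$$\hat J=\hat R_P+\max\{\lambda\hat R_P,\hat R_N\}.$$
The choice $\lambda=0$ gives the non-negative estimator used as a baseline in [1].

The *CMPU flow* is the subgradient flow of $\hat J$:
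$$\dot\theta=-u\nabla\hat R_P-v\nabla\hat R_N,\tag{1}$$
where $u=1+\lambda(1-v)$. Here $v=1$ if $\hat R_N>\lambda\hat R_P$, $v=0$ if $\hat R_N<\lambda\hat R_P$, and $v\in[0,1]$ otherwise. Absolutely continuous solutions exist for all time [19], and our results apply to every solution. The *population flow* is obtained by removing the hats.

A *pooled flow* is any solution of (1) with locally bounded measurable weights $u(t)\ge\max\{1,|v(t)|\}$. This covers every schedule of $\lambda$, an extra weight on the positive risk, and the absolute-value correction of $\hat R_N$. The weights may even be chosen using test labels.

### 3.3 Theoretical Results

We first state what the constraint factor achieves. All proofs are in the Appendix.

**Theorem 3.1 (One type survives).** *Assume (A1) and (A2). Under the population CMPU flow, with any $\lambda\ge0$ and any initialization, each entity type is either learned or lost. If $\lambda>0$, at least one entity type is learned.*

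**Theorem 3.2 (Error bound for the trained model).** *There is an absolute constant $K$ with the following property. Assume (A1), (A2), $0<\lambda\le1$, $\pi\le1/(C+2)$ and $\theta(0)=0$. Put*
$$N=\Big(\frac{q\kappa}{\lambda\pi\gamma}\Big)^{K/\gamma}.$$
*Let $T\ge N$, and let every sample size be at least $T^3\log(e/\delta)$. Then, with probability at least $1-\delta$, the CMPU flow satisfies*
$$R(\theta(T))\le(1+\lambda)(\pi-\pi_{\min})+\frac{N\log^4T}{T}.\tag{2}$$
*The same bound holds for the population flow.*

For comparison, let $n$ be the smallest sample size. The global minimizer of $\hat J$ over $\|\theta\|\le\log(qn)/\gamma$ has risk $\tilde O(\sqrt{q/n}/\gamma)$ for every $\lambda\in[0,1]$; see the remark after Lemma A.4. Bound (2) is weaker in two ways: (1) its first term does not vanish when $C\ge2$; (2) its constant $N$ is exponential in $1/\gamma$. The next section shows that both are unavoidable.

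## 4 Lower Bounds

### 4.1 Main Results

Fix the priors, a label $\star$ and $\beta\in(0,1)$ such that $\pi_j\le(1-\beta)\pi_\star$ for every entity type $j\ne\star$. Put $\eta=\beta/(100q)$. Let each class be a single point of $\mathbb R^q$:
$$x_0=\tfrac12e_0,\qquad x_\star=\tfrac12e_\star,\qquad x_j=\tfrac12\big((1+\eta)e_\star+\eta^2e_j\big)\quad(j\notin\{0,\star\}).\tag{3}$$
Assumption (A2) is trivial. Take the matrix whose rows $0$, $\star$ and $j$ are $e_0$, $e_\star$ and $3\eta^{-2}e_j$. It has margin at least $1/2$, so (A1) holds with $\gamma=\eta^2/(6\sqrt q)$.

Let $\hat\pi_j$ be the fraction of unlabeled tokens equal to $x_j$. Call the sample *typical* if $\sum_j|\hat\pi_j-\pi_j|\le\eta\pi_\star$. By Markov's inequality, this has probability at least $1-\sqrt{q/n_U}/(\eta\pi_\star)$. It always holds in the population case.

**Theorem 4.1 (No second type is guaranteed).** *Consider (3), with any labeled sample sizes, a typical unlabeled sample and $\|\theta(0)\|\le\eta/2$.*

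*(a) If $\star\ge1$, every pooled flow learns type $\star$ and loses all other entity types. If also $\theta(0)=0$, every entity token is tagged $\star$ at every time $t>0$.*

*(b) If $\star\ge1$, $\theta(0)=0$ and $\lambda\pi\le\pi_0$, the population CMPU flow satisfies*
$$R(\theta(t))\ge(1+\lambda)(\pi-\pi_{\max})\qquad\text{for all }t\ge0.$$

*(c) If $\star=0$, the CMPU flow with $\lambda=0$ loses every entity type.*

Suppose that one entity type is strictly the most frequent and that $\pi_0>\pi_{\max}$. By Theorems 3.1 and 4.1, the worst-case number of types learned by the population flow is then **zero for $\lambda=0$ and one for every $\lambda>0$**. More data, early stopping and tuning $\lambda$ do not recover the other types.

Part (b) matches the first term of (2), including the factor $1+\lambda$, as the entity priors approach equality. For unequal priors the two differ by $(1+\lambda)(\pi_{\max}-\pi_{\min})$. With $\lambda=0.2$ and seven nearly equally frequent rare types, the trained model has larger risk than tagging every token as an ordinary word.

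### 4.2 Impact of the Constraint Factor and the Sample Size

When $C=1$, the first term of (2) vanishes and only the cost remains.

**Theorem 4.2 (Exponential cost).** *There are absolute constants $c_0,K_0>0$ with the following property. Let $C=1$, $0<\lambda\le1$, $0<\pi,\gamma\le c_0$ and $\theta(0)=0$. Put*
$$N_0=(\lambda\pi)^{-1/(20\gamma)}.$$
*The distributions below lie in $\mathbb R^3$ and satisfy (A1) and (A2) with $\kappa=1$.*

*(a) For some distribution, the population CMPU flow has $R(\theta(t))\ge\pi/3$ for all $t\le N_0$.*

*(b) For each integer $n\in[K_0/(\lambda\gamma^2),N_0]$, there is a distribution with the following property. If $n_{P_1}=n$ and $n_U\ge K_0$, then with probability at least $1/100$ the CMPU flow satisfies*
$$R(\theta(t))\ge\pi/3\quad\text{for all }t\ge0,\qquad\limsup_{t\to\infty}r_1\le1/n.$$

For small $c_0$, the interval in (b) contains $\lfloor N_0\rfloor$. Conversely, Theorem 3.2 gives risk at most $\pi/4$ when $T$ is a fixed power of $N$. Hence, for $\lambda\pi\le\gamma$, two worst-case quantities equal $(\lambda\pi)^{-\Theta(1/\gamma)}$. One is the time the population flow needs to reach risk $\pi/4$. The other is the labeled sample size beyond which this risk is reached with probability $0.995$, given enough unlabeled data.

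The cost grows as $\lambda$ decreases, while the error in Theorem 4.1(b) grows as $\lambda$ increases. So there is a cost in both directions, which the bounds of [1] do not show.

### 4.3 Impact of Pooling

For a set $S$ of entity types, write $R_S=\sum_{i\in S}\pi_i(1-r_i)$.

**Theorem 4.3 (One weight per type).** *Let $\theta(0)=0$.*

*(a) Partition the entity types into groups $S_1,\dots,S_m$, each with a unique most frequent type. There is a distribution satisfying (A1) and (A2) on which every flow*
$$\dot\theta=-\sum_{l=1}^m u_l(t)\nabla R_{S_l}-v(t)\nabla R_N,$$
*with locally bounded measurable weights and $u_l\ge1$, learns $m$ types and loses the rest.*

*(b) Assume (A1), (A2) and $0<\mu\le1$. The gradient flow of $R+\mu\sum_{i=0}^C(1/r_i-1)$ satisfies, for $T\ge1$ and an absolute constant $K$,*
$$R(\theta(T))\le\frac{K\kappa\log^4(qT/\mu)}{\mu\gamma^4T}.$$

The objective in (b) involves only the positive and unlabeled laws, since $r_0=1-R_N/\pi_0$. It retains the MAE loss and the same model. The loss of types in Theorem 4.1 is therefore due to the single weight shared by all types.

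## 5 Conclusion

For linear taggers on separable clusters, the constraint factor provably prevents population gradient flow from losing every entity type. In the worst case it protects only one type, and the time and labeled sample size needed can be exponential in the inverse margin. These results do not contradict [1], whose assumption of an inactive floor fails in our setting. They limit how far its conclusions can be carried over to trained models.

Our analysis is at the token level, with fixed embeddings and full-batch gradients. We make no claim about mini-batches, adaptive optimizers or fine-tuned encoders.

## Appendix

After fixing notation, we prove five lemmas and then the theorems. Statements about time derivatives hold almost everywhere.

### Basic Notations

| Notation | Meaning |
|---|---|
| $\phi_j(z)$ | $\nabla\sigma_j(z)=\sigma_j(z)(e_j-\sigma(z))$ |
| $G_i$ | $\mathbb E_{P_i}[f_i(1-f_i)]$ |
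| $\psi(z)$ | $1/(1+e^{-z})$ |

Note that $\nabla_\theta f_j(x)=\phi_j(\theta x)x^\top$ and $\sum_j\phi_j=0$. Also $\|\phi_j\|_1=2\sigma_j(1-\sigma_j)$ and $\|\phi_j\|\le\sqrt2\,\sigma_j(1-\sigma_j)$.

### Lemmas

**Lemma A.1.** *Along the CMPU flow, $\hat J=u\hat R_P+v\hat R_N$ and $\frac d{dt}\hat J=-\|\dot\theta\|^2$.*

*Proof.* Put $H=\hat R_N-\lambda\hat R_P$. Then $\hat J=(1+\lambda)\hat R_P+H_+$ and $H_+=vH$, which gives the first identity. Since $\dot H=0$ almost everywhere on $\{H=0\}$, we also have $\frac d{dt}H_+=v\dot H$. Hence $\frac d{dt}\hat J=\langle u\nabla\hat R_P+v\nabla\hat R_N,\dot\theta\rangle=-\|\dot\theta\|^2$. ∎

**Lemma A.2.** *Under (A1) and (A2), for every label $i$ and every $L\ge0$:*

*(a) $\|\nabla r_i\|\le\sqrt2G_i$ and $\langle\nabla r_i,\theta^*\rangle\ge\gamma G_i$;*

*(b) $\langle\nabla r_i,\theta-L\theta^*/\gamma\rangle\le Ce^{-L}-G_i$;*

*(c) $r_i(1-r_i)\le(1+\kappa\|\theta\|^2/2)G_i$.*

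*Proof.* For any matrix $\theta'$,
$$\langle\nabla f_i,\theta'\rangle=f_i\sum_{j\ne i}f_j\big((\theta'x)_i-(\theta'x)_j\big).$$
Together with the bound on $\|\phi_i\|$, this proves (a).

Put $m_j=(\theta x)_i-(\theta x)_j$. Then $m_j\le L-1+e^{m_j-L}$ and $f_je^{m_j}=f_i\le1$. Thus $\langle\nabla f_i,\theta\rangle\le(L-1)f_i(1-f_i)+Ce^{-L}$, and (b) follows from (a).

Finally, $r_i(1-r_i)=G_i+\operatorname{Var}_{P_i}f_i$ and $\|\nabla_xf_i\|^2\le\|\theta\|^2f_i(1-f_i)/2$. Now (A2) gives (c). ∎

**Lemma A.3.** *Assume (A1) and (A2). On $[0,T]$, let $\dot\theta=\sum_ic_i(t)\nabla r_i+\Xi(t)$, where $c_i\ge0$, $\sum_ic_i\le W$ and $\int_0^T\|\Xi\|\le1$. Put $L=\log(e+CWT)$ and $B=\|\theta(0)\|+2L/\gamma+3$. Then $\|\theta\|\le B$ on $[0,T]$, and*
$$\int_0^T\sum_ic_ir_i(1-r_i)\,dt\le\kappa B^4.$$

*Proof.* Let $\Delta(t)=\|\theta(t)-L\theta^*/\gamma\|$, with maximum $\Delta_*$ on $[0,T]$. Integrating Lemma A.2(b) gives
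$$\tfrac12\Delta(t)^2+\int_0^t\sum_ic_iG_i\le\tfrac12\Delta(0)^2+1+\Delta_*.$$
Hence $(\Delta_*-1)^2\le\Delta(0)^2+3$, so $\Delta_*\le\Delta(0)+3$ and $\|\theta\|\le B$. The right side of the display is at most $\frac12(\Delta(0)+3)^2\le B^2/2$. Lemma A.2(c) finishes the proof. ∎

**Lemma A.4.** *Let $n$ be the smallest sample size and $B>0$. With probability at least $1-\delta$, the functions $\hat R_P-R_P$ and $\hat R_N-R_N$ and their gradients are bounded in norm on $\{\|\theta\|\le B\}$ by*
$$\zeta=K'\,\frac{(B+1)\sqrt q+\sqrt{\log(q/\delta)}}{\sqrt n},$$
*where $K'$ is an absolute constant.*

*Proof.* Consider one empirical mean of some $f_j$, over $n'\ge n$ points. The deviation of its gradient is the supremum over $\|\theta'\|\le1$ of the deviation of $\langle\phi_j(\theta x),\theta'x\rangle$. The Hessian of $\sigma_j$ has operator norm at most $3$. So $\sigma_j(z)$ and $\langle\phi_j(z),z'\rangle$ are bounded and Lipschitz, with absolute constants, on $\{(z,z'):\|z'\|\le1\}$.

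For an $\ell$-Lipschitz $h$ and independent signs, Maurer's inequality [20] states
$$\mathbb E\sup_g\sum_a\epsilon_ah(g(x_a))\le\sqrt2\,\ell\,\mathbb E\sup_g\sum_{a,b}\epsilon_{ab}g_b(x_a).$$
For $g(x)=(\theta x,\theta'x)$, the last expectation is at most $(B+1)\sqrt{qn'}$ by Cauchy–Schwarz. Apply symmetrization, McDiarmid's inequality and a union bound over the $2C+1$ empirical means. In each risk, the absolute coefficients of these means sum to at most $2$. ∎

**Remark:** Take $B=\log(qn)/\gamma$, so that $R(B\theta^*)\le1/n$. For $\lambda\le1$, a minimizer $\hat\theta$ of $\hat J$ on this ball satisfies $R(\hat\theta)\le\hat J(B\theta^*)+2\zeta\le2/n+4\zeta$.

**Lemma A.5.** *Let $\star$ be a label and $S$ a set of other labels with $\pi_j\le(1-\beta)\pi_\star$ for $j\in S$. Define $\eta$, $x_\star$ and $x_j$, $j\in S$, as in (3), and let $\|\theta(0)\|\le\eta/2$. Suppose that on $[0,T]$ the logits $z_l=\theta x_l$, $l\in S\cup\{\star\}$, satisfy*
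$$\dot z_l=u(t)\sum_{j\in S\cup\{\star\}}\langle x_j,x_l\rangle F_j,\qquad F_j=\pi_j\phi_j(z_j)+\xi_j(t)\phi_0(z_j),$$
*where $u\ge1$ is locally bounded and $\sum_j|\xi_j|\le\eta\pi_\star$. Then, for all $j\in S\cup\{\star\}$:*

*(i) $1-f_\star(x_j)\le2(1-f_\star(x_\star))$ on $[0,T]$;*

*(ii) if $\theta(0)=0$, label $\star$ has the strictly largest logit at $x_j$ for $t>0$;*

*(iii) if $T=\infty$, then $f_\star(x_j)\to1$.*

*Proof.* Put $k=1+\eta$ and $w=z_\star-z_\star(0)$. Write $z_\star=w+h_\star$ and $z_j=kw+h_j$ for $j\in S$. Then $h_\star$ is constant, and
$$\dot w=\frac u4\Big(F_\star+k\sum_{j\in S}F_j\Big),\qquad\dot h_j=\frac u4\eta^4F_j.$$
Define
$$p=\sigma(w),\quad g=\sigma(kw),\quad D=\min_{m\ne\star}(w_\star-w_m),\quad\tau(t)=\int_0^t\frac u4\pi_\star(1-p_\star).$$
We make estimates in the region $\Omega$ where $D\ge0$ and all $\|h_j\|_\infty\le\eta$. We then show that the flow stays in $\Omega$.

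*Step 1: comparing $g$ with $p$.* Put $A=q^\eta$. Then $kA^2\le e^{2q\eta}\le1+\beta/40$. Since $\sum_lp_l^k\ge q^{1-k}$, we have $g_m\le Ap_m^k\le Ap_m$ for every $m$. In $\Omega$, we have $p_\star\ge1/q$ and $p_m\le e^{-D}$ for $m\ne\star$. Therefore
$$1-g_\star\le A(1-p_\star)e^{-\eta D}.\tag{4}$$

*Step 2: the main term.* Fix $m\ne\star$ and put $a=e_\star-e_m$. For $j\ne\star$,
$$-\langle a,\phi_j(kw)\rangle=g_j(\mathbf 1_{j=m}+g_\star-g_m)\ge0.$$
The sum of these terms over all $j\ne\star$ is $g_\star(1-g_\star+g_m)$, which is at most $A^2p_\star(1-p_\star+p_m)$. Hence
$$\begin{aligned}\Big\langle a,\pi_\star\phi_\star(w)+k\sum_{j\in S}\pi_j\phi_j(kw)\Big\rangle&\ge\pi_\star\big(1-kA^2(1-\beta)\big)p_\star(1-p_\star+p_m)\\&\ge\frac{\beta}{2q}\pi_\star(1-p_\star)=50\eta\pi_\star(1-p_\star).\end{aligned}$$

*Step 3: the errors.* A shift $h$ with $\|h\|_\infty\le\eta$ changes each softmax coordinate by a factor in $[e^{-2\eta},e^{2\eta}]$. It therefore changes each coordinate of $\phi_l$ by a factor in $[e^{-4\eta},e^{4\eta}]$. For every label $l$, this gives
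$$\|\phi_l(z+h)-\phi_l(z)\|_1\le10\eta\,\sigma_l(z)(1-\sigma_l(z)),\qquad\|\phi_l(z+h)\|_1\le3(1-\sigma_\star(z)).$$
The shifts $h_j$ thus change the inner product in Step 2 by at most
$$10\eta\pi_\star(1+kA)(1-p_\star)\le21\eta\pi_\star(1-p_\star).$$
The terms containing $\xi_j$ contribute at most $3kA\eta\pi_\star(1-p_\star)\le4\eta\pi_\star(1-p_\star)$. Consequently, in $\Omega$,
$$\frac d{dt}(w_\star-w_m)\ge25\eta\dot\tau.\tag{5}$$
The same bounds and (4) give
$$\|F_\star\|_1\le4\pi_\star(1-p_\star),\qquad\|F_j\|_1\le4\pi_\star(1-p_\star)e^{-\eta D}\quad(j\in S).\tag{6}$$

*Step 4: invariance.* Initially $w=0$ and $\|h_j\|_\infty\le\eta/2$. At $w=0$, the quantity $\langle a,F_\star+k\sum_jF_j\rangle$ is positive, uniformly over admissible $h$ and $\xi$. By continuity, $D>0$ for small $t>0$. While the flow is in $\Omega$, (5) gives $D\ge25\eta\tau$. Then (6) gives
$$\|h_j(t)-h_j(0)\|_\infty\le4\eta^4\int_0^{\tau}e^{-25\eta^2s}\,ds\le\min\{4\eta^4\tau,\ \eta^2\}.$$
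Both conditions defining $\Omega$ remain strict for $t>0$, so the flow never leaves it.

*Step 5: conclusions.* By (4), $1-f_\star(x_j)\le e^{4\eta}A(1-f_\star(x_\star))$, which proves (i). If $\theta(0)=0$, the logit of $\star$ leads by at least $25\eta\tau-8\eta^4\tau>0$, which proves (ii).

By (6), $\|\dot w\|_1\le5q\dot\tau$. If $\tau$ were bounded, then $w$ would be bounded and $\dot\tau$ would be bounded away from zero, a contradiction. So $\tau\to\infty$ and $D\to\infty$, which proves (iii). ∎

### Proof of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** The flow is $\dot\theta=\sum_ic_i\nabla r_i$, with $c_0=v\pi_0$ and $c_i=u\pi_i$ for $i\ge1$. Consider a label with $c_i\ge\pi_i$ at all times. Every entity type is such a label. Lemma A.2(a) gives $\|\dot\theta\|\ge\langle\dot\theta,\theta^*\rangle\ge\gamma\pi_iG_i$, and hence
$$|\dot r_i|\le\sqrt2G_i\|\dot\theta\|\le\frac{\sqrt2}{\gamma\pi_i}\|\dot\theta\|^2.$$
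The population objective $J$ is non-negative, so the right side is integrable by Lemma A.1. Thus $r_i$ converges. Lemma A.3 gives $\int_0^Tr_i(1-r_i)=O(\log^4T)$, so the limit is $0$ or $1$.

Now let $\lambda>0$ and suppose that all types are lost, so that $R_P\to\pi$. If $R_N\le\lambda R_P$ at some time, then $J=(1+\lambda)R_P<(1+\lambda)\pi$ at that time. This contradicts the monotonicity of $J$, because $J\ge(1+\lambda)R_P\to(1+\lambda)\pi$.

Hence $R_N>\lambda R_P$ and $v=1$ at all times. The first paragraph now applies to label $0$ as well. Since $\liminf R_N\ge\lambda\pi>0$, we must have $r_0\to0$. Then $J=R\to1$, although $R(\theta(0))<1$. This again contradicts monotonicity. ∎

**Proof of Theorem 3.2.** Put $M=q\kappa/(\lambda\pi\gamma)$, $B(t)=6\log t/\gamma$ and $Q(t)=\kappa B(t)^4$. Note that $M\ge3q\ge6$. For $t\ge M$ and $W=2$, the radius in Lemma A.3 is at most $B(t)$. We take $K$ large enough for each requirement below.

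*Step 1: reduction to the population.* Apply Lemma A.4 on the ball of radius $B(T)+1$. It gives $\zeta=O(M\log T/T^{3/2})$, so $\zeta\le1/(2T)$. We work on this event. For the population flow, $\zeta=0$.

Since $u+v\le2$, the flow inside the ball has the form in Lemma A.3, with the weights $c_i$ of the previous proof and $\|\Xi\|\le1/T$. Applying that lemma up to the first exit time shows that there is no exit by time $T$. On $[0,T]$ we therefore have
$$R\le\hat J+1/T,\qquad\hat J\le uR_P+vR_N+1/T.\tag{7}$$
Initially $\hat J=C/q$. By monotonicity and (7),
$$r_0\ge\pi_0-R_N\ge\frac{q}{q+1}-\frac Cq-\frac1T\ge\frac1{2q^2}.$$
Put $V=\sum_{i\ge1}\pi_ir_i(1-r_i)$. Lemma A.3 yields
$$\int_0^t\Big(V+\frac{vR_N}{2q^2}\Big)\le Q(t)\qquad(M\le t\le T).\tag{8}$$

*Step 2: the floor secures a small recall.* Choose an absolute $K_1\ge1$ such that $T_1=M^{K_1}$ satisfies $2q^2Q(T_1)/T_1\le\lambda\pi/4$. Put
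$$\rho=\min\{\lambda/4,\ e^{-2B(T_1)}/q\}\ge M^{-13K_1/\gamma}.$$
For large $K$, we have $T\ge\max\{2T_1,1/(\pi\rho)\}$. We claim that
$$\hat J(\theta(T_1))\le(1+\lambda)\pi(1-\rho).\tag{9}$$
By monotonicity, it suffices to prove this bound at some $t\le T_1$.

Suppose that $\hat R_N\le\lambda\hat R_P$ at some such time. Then $\hat J=(1+\lambda)\hat R_P$ and all softmax outputs are at least $\rho$, which gives the bound. Otherwise $u=v=1$ on $[0,T_1]$, and (8) gives a time with $R_N\le\lambda\pi/4$. At that time, (7) gives $\hat J\le\pi+\lambda\pi/2\le(1+\lambda)\pi(1-\lambda/4)$.

*Step 3: the small recall grows.* For $t\in[T_1,T]$, (9) gives $R_P\le\pi(1-\rho)+\zeta\le\pi(1-\rho/2)$. So at each such time some type $i$ has $r_i\ge\rho/2$. For this type,
$$R_P\le\pi-\pi_i+\pi_i(1-r_i)\le\pi-\pi_{\min}+2V/\rho.$$
By (7),
$$\hat J\le(1+\lambda)(\pi-\pi_{\min})+4V/\rho+vR_N+1/T.$$
Average over $[T/2,T]$, and use (7), (8) and monotonicity:
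$$R(\theta(T))\le(1+\lambda)(\pi-\pi_{\min})+\frac{4q^2Q(T)}{\rho T}+\frac2T.$$
This implies (2) for large $K$. ∎

### Proof of Theorems 4.1, 4.2 and 4.3

**Proof of Theorem 4.1.** Each class is a point, so $\hat R_P=R_P$ and
$$\hat R_N=\pi_0(1-f_0(x_0))+\sum_{j=0}^C(\hat\pi_j-\pi_j)(1-f_0(x_j)).\tag{10}$$

(a) The point $x_0$ is orthogonal to every entity token. Lemma A.5 therefore applies, with $S$ the other entity types and $\xi_j=(v/u)(\hat\pi_j-\pi_j)$. Its parts (ii) and (iii) give the claim.

(b) The same orthogonality gives $\langle\nabla R_P,\nabla R_N\rangle=0$. Thus $R_P$ is non-increasing, and by (a) its limit is $\pi-\pi_{\max}$. The difference $R_N-\lambda R_P$ is initially non-negative. Whenever it is negative, we have $v=0$, so its derivative is non-negative. It therefore never becomes negative, and $R\ge(1+\lambda)R_P\ge(1+\lambda)(\pi-\pi_{\max})$.

(c) While $\hat R_N>0$, we have $u=v=1$. Lemma A.5 then applies with $S=\{1,\dots,C\}$ and $\xi_j=\hat\pi_j-\pi_j$. Its part (i) and (10) give
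$$\hat R_N\ge(1-2\eta)\pi_0(1-f_0(x_0))>0.$$
This holds at time $0$, by the lemma with $T=0$, and it would hold at a first zero of $\hat R_N$. So there is no such zero, and part (iii) of the lemma applies. ∎

**Proof of Theorem 4.2.** Throughout, $c_0$ is sufficiently small and $K_0$ is sufficiently large.

*The distributions.* We describe points of norm at most $\sqrt6$. The actual tokens are these points divided by $\sqrt6$. Put
$$s=8\gamma,\qquad a=(1,-2,1),\qquad b=(0,1,0).$$
A negative point is $(\xi,0,0)$, where $\xi$ is a uniform variable on $[-1/2,1]$ clipped to $[s,1/2]$. Each of the values $s$ and $1/2$ has probability at least $1/3$.

In (a), every positive point is $a$, and we set $\epsilon=0$. In (b), we set $\epsilon=1/n$, and a positive point is
$$a+\min\{1,(Z-\log n)_+/3\}\,(b-a),\qquad Z\sim\mathrm{Exp}(1).$$
It equals $a$ with probability $1-\epsilon$ and $b$ with probability $e^{-3}\epsilon$.

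The rows $\theta_1^*=-\theta_0^*=(-1,1,4)/6$ give margin at least $s/(3\sqrt6)\ge\gamma$, so (A1) holds. After scaling, each class is a $\frac12$-Lipschitz image of the uniform or the exponential law above. Both laws have Poincaré constant at most $4$. For the exponential law, apply Cauchy–Schwarz to $\int_0^\infty g^2e^{-z}=2\int_0^\infty gg'e^{-z}$, where $g(0)=0$. Hence (A2) holds with $\kappa=1$.

*The sample.* Let $\nu$ and $\nu'$ be the fractions of unlabeled points at $a$ and on the segment $(a,b]$. We use two conditions.

- The labeled empirical law has mass $1-\epsilon$ at $a$ and mass $\epsilon$ at $b$.
- The unlabeled empirical law has mass at least $1/4$ at each of $(s,0,0)$ and $(1/2,0,0)$. Moreover, $\nu\le10\pi$ and $\nu'\le10\pi\epsilon$.

In (a), the population laws satisfy both. In (b), the first has probability $e^{-3}(1-1/n)^{n-1}\ge e^{-4}$. The second has probability at least $3/4$, by the inequalities of Hoeffding and Markov. The samples are independent, so both hold with probability above $1/100$. Assume them from now on.

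*The flow.* Put $w=(\theta_1-\theta_0)/\sqrt6$, so that $f_1=\psi(w\cdot x)$ at an unscaled point $x$. After dividing time by $3$, equation (1) becomes
$$\dot w=(u+v)\pi\,\hat{\mathbb E}_1[\psi'(w\cdot x)x]-v\,\hat{\mathbb E}_U[\psi'(w\cdot x)x],\qquad1\le u+v\le2.$$
Write $w=(-\alpha,\chi,0)+\omega$, where all three parts start at zero. The part $\alpha$ integrates the contribution of the negative points, and $\chi$ that of the labeled point $b$. The part $\omega$ integrates the rest. Thus $\alpha$ and $\chi$ are non-decreasing, and $\dot\alpha=0$ when $v=0$. Since $\psi'(z)\le e^z$,
$$\|\dot\omega\|\le\sqrt6\,(10\pi e^{w\cdot a}+v\nu').\tag{11}$$

Consider an initial time interval on which $\|\omega\|\le1/25$. In (a), also restrict it to $t\le N_0$. On this interval, $|\omega\cdot x|\le0.1$ for all points $x$, so
$$w\cdot a\le0.1-\alpha-2\chi.\tag{12}$$
The bound $\psi'(z)\ge e^{-|z|}/4$, applied at the two negative atoms and at $b$, gives
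$$\dot\alpha\ge\frac v{40}\big(e^{-\alpha/2}+se^{-s\alpha}\big),\qquad\dot\chi\ge\frac{\pi\epsilon}5e^{-\chi}.\tag{13}$$
We show that in fact $\|\omega\|\le1/50$ on the interval.

*Step 1: the floor acts late.* Using the atom at $(s,0,0)$, (12) and $\epsilon\le\lambda$,
$$\hat R_N\ge\tfrac18e^{-0.1-s\alpha}-\pi e^{0.1-\alpha}-\pi\epsilon\ge\tfrac1{10}e^{-s\alpha}-\lambda\pi.$$
Since $\hat R_P<\pi$, it follows that $v=1$ while $\alpha\le\bar\alpha:=s^{-1}\log(1/(20\lambda\pi))$. For $\pi\le1/400$ and $\gamma\le1/80$,
$$N_0e^{-\bar\alpha}\le(\lambda\pi)^{1/(16\gamma)-1/(20\gamma)}\le\pi.\tag{14}$$

*Step 2: the frequent token contributes little.* By (13), the integral of $\pi e^{-\alpha-2\chi}$ over the times with $\alpha\le\bar\alpha$ is at most $40\pi\int_0^\infty e^{-\alpha/2}d\alpha=80\pi$.

Over the remaining times, it is at most $\pi e^{-\bar\alpha}\int e^{-2\chi}dt$. In (a), this is at most $\pi e^{-\bar\alpha}N_0$. In (b), by (13), it is at most $5ne^{-\bar\alpha}\int_0^\infty e^{-\chi}d\chi$. Both are at most $5\pi$ by (14). Hence
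$$\int\pi e^{w\cdot a}\,dt\le85e^{0.1}\pi.$$

*Step 3: the rare unlabeled tokens contribute little.* When $v>0$, (12) gives
$$\hat{\mathbb E}_Uf_1\ge\hat R_N\ge\lambda\hat R_P\ge\lambda\pi(1-\epsilon)\psi(-0.1)\ge\lambda\pi/3.$$
On the other hand, $\hat{\mathbb E}_Uf_1\le e^{0.1-s\alpha}+\nu'$ and $\nu'\le\lambda\pi/6$. Thus $e^{s\alpha}\le7/(\lambda\pi)$ whenever $v>0$. Since $\dot\alpha=0$ when $v=0$, this bound holds throughout the interval.

By (13), $\frac d{dt}e^{s\alpha}\ge s^2v/40$. Therefore
$$\nu'\int v\,dt\le10\pi\epsilon\cdot\frac{280}{s^2\lambda\pi}\le\frac{44}{K_0}.$$

*Step 4: conclusion.* Integrating (11) gives $\|\omega\|\le\sqrt6\,(850e^{0.1}\pi+44/K_0)\le1/50$. So $\|\omega\|$ does not reach $1/25$ by time $N_0$ in (a), and never reaches it in (b). By (12), at all these times,
$$R\ge R_P\ge\pi(1-\epsilon)\psi(-0.1)\ge\pi/3.$$
In (b), (13) also gives $\chi\to\infty$. Then $f_1(a)\to0$ by (12), so $\limsup r_1\le1/n$. ∎

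**Proof of Theorem 4.3.** (a) Choose $\beta$ valid for all groups. Place the points of each group as in (3), with its most frequent type as $\star$, and put $x_0=e_0/2$. The separator following (3), built group by group, verifies (A1). Different groups use disjoint coordinates, so Lemma A.5 applies to each group with $\xi=0$. By its part (iii), each group retains exactly one type.

(b) Call the objective $J_\mu$. It is non-increasing and starts below $1+\mu q(q-1)$, so $r_i\ge\mu/q^2$ for all $i$ and all times. The flow has the form in Lemma A.3, with $c_i=\pi_i+\mu/r_i^2$ and $W=1+q^5/\mu$. Since $c_ir_i\ge\mu/r_i\ge\mu$,
$$J_\mu=\sum_i\Big(\pi_i+\frac\mu{r_i}\Big)(1-r_i)\le\frac2\mu\sum_ic_ir_i(1-r_i).$$
Averaging over $[0,T]$ gives $R(\theta(T))\le J_\mu(\theta(T))\le2\kappa B^4/(\mu T)$, where $B=O(\log(qT/\mu)/\gamma)$. ∎
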